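\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\spnewtheorem{sdef}{Definition}{\bfseries}{\rmfamily}
\spnewtheorem{snot}{Notation}{\bfseries}{\rmfamily}

\newcommand{\BD}{\ensuremath{\mathrm{BD}^{\supset,\mathsf{F}}}}
\newcommand{\False}{\mathsf{F}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\Des}{\mathcal{D}}
\newcommand{\vt}{\mathsf{t}}
\newcommand{\vf}{\mathsf{f}}
\newcommand{\vb}{\mathsf{b}}
\newcommand{\vn}{\mathsf{n}}
\newcommand{\sub}[2]{[#1{:=}#2]}
\newcommand{\cfder}{\vdash_{\mathrm{cf}}}

\titlerunning{A Short Completeness Proof for an Expansion of Belnap-Dunn Logic}
\authorrunning{}

\begin{document}

\title{A Short Completeness Proof for an Expansion \\
       of First-Order Belnap-Dunn Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short proof that Middelburg's sequent calculus for
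first-order Belnap-Dunn logic with falsity and implication is sound and
complete, with or without the cut rule.
Like the original theorem, the proof covers arbitrary sets of formulas,
possibly with free variables, in a countable language with function
symbols and equality.
It is a maximal-set argument in which weakening and renaming of variables
are built into the notion of consistency.
As a result, no proof is ever transformed, no search tree is built, and no
theorem about classical logic is used.
\keywords{Belnap-Dunn logic, sequent calculus, completeness,
cut elimination}
\end{abstract}

\section{Introduction}
\label{INTRO}

This paper is about the logic \BD, which adds a falsity connective and an
implication connective to first-order Belnap-Dunn logic.
The main theorem of Middelburg~\cite[Theorem~1]{Mid} states that a certain
sequent calculus is sound and complete for \BD.
Appendix~A of that paper strengthens this to completeness without the rule
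Cut.
Both statements are proved here, for the same countable languages and the
same calculus.

Three methods have been used for logics of this kind.
The proof in~\cite{Mid}, which adapts one by Sano and Omori~\cite{SO}, is a
Henkin construction~\cite{Hen} that decides every formula.
Kamide and Zohar~\cite{KZ} treat a related logic by Sch\"utte's method of
proof search.
Kamide~\cite{Kam} treats other related logics by embedding them into logics
for which completeness and cut elimination are already known.

A direct proof has to deal with two obstacles.
The calculus has no weakening rule, so proofs from different finite parts
of a set of formulas cannot simply be combined.
Moreover, an infinite set of formulas may use up all variables, so
witnesses have to come from outside the language of the calculus.
The usual remedies are lemmas that transform proofs.
Here, one definition removes both obstacles.
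A set of signed formulas, which may contain new variables, is called
\emph{open} if each of its finite subsets can be renamed into a part of a
sequent that has no cut-free proof.
One lemma shows that openness survives the backward application of the
rules, and each of its cases takes a single inference.
After that, it remains to take a maximal open set with witnesses and to read
off a model from its literals.

The tools are well known.
Signed formulas and their uniform classification are taken from
Smullyan~\cite{Smu}, downward saturated sets from Hintikka~\cite{Hin}, and
the separate treatment of truth and falsity from Dunn~\cite{Dun}.
The closest earlier argument is Fitting's proof of the model existence
theorem for classical logic~\cite{Fit}.
Openness merges three successive constructions from that proof into one
condition on sequents, and Lemma~\ref{lemma-extension} below is the
standard extension argument found in~\cite{Smu,Fit}.
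What is offered is a shorter route to the theorem.
No result from these works is assumed.

The paper is organized as follows.
The language and semantics of \BD\ are recalled first
(Section~\ref{LOGIC}).
The proof system and the theorem are stated next
(Section~\ref{PROOF-SYSTEM}), and then the theorem is proved
(Section~\ref{PROOF}).
The paper ends with a comparison with the earlier proofs
(Section~\ref{CONCLUSIONS}).

\section{The Language and Logical Consequence Relation of \BD}
\label{LOGIC}

This section collects the definitions from~\cite{Mid} that are needed.

\subsection{Terms and formulas}

Fix a countably infinite set $\Var$ of variables and countable sets of
function and predicate symbols of each arity $n \geq 0$, with $=$ among the
binary predicate symbols.
Terms and atomic formulas $P(t_1,\ldots,t_n)$ are as usual.
Formulas are built from atomic formulas with the \emph{logical symbols}
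$\False$, $\neg$, $\land$, $\lor$, $\supset$, $\forall$, and $\exists$.
A \emph{literal} is an atomic formula or the negation of one.
The formula $\False$ is not atomic.

\begin{snot}
$\sub{x}{t}A$ is the result of the capture-avoiding substitution of $t$ for
$x$ in $A$.
If $g$ is a function on variables, then $g(x \to d)$ is the function that
maps $x$ to $d$ and otherwise coincides with $g$.
Commas between sets and formulas denote union.
\end{snot}

\subsection{Logical consequence}

The truth values are $\vt$, $\vf$, $\vb$, and $\vn$.
They form a lattice with top $\vt$, bottom $\vf$, and $\vb$ and $\vn$
incomparable.
The set of \emph{designated} values is $\Des = \{\vt,\vb\}$.

\begin{sdef}
A \emph{structure} has a non-empty domain $U$, disjoint from the set of
truth values.
It interprets each $n$-ary function symbol by a function from $U^n$ to $U$
and each $n$-ary predicate symbol by a function from $U^n$ to the truth
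values.
The value of $=$ at $(d,d')$ must be designated iff $d = d'$.

Given an \emph{assignment} $\alpha : \Var \to U$, terms and atomic formulas
are evaluated as usual, and other formulas as follows:
\begin{itemize}
\item
$\False$ has value $\vf$, and $\neg$ exchanges $\vt$ and $\vf$ and fixes
$\vb$ and $\vn$;
\item
$\land$ is infimum and $\lor$ is supremum;
\item
$a \supset a'$ is $a'$ if $a \in \Des$, and $\vt$ otherwise;
\item
the values of $\forall x\,A$ and $\exists x\,A$ are the infimum and
supremum, respectively, of the values of $A$ under $\alpha(x \to d)$ for
$d \in U$.
\end{itemize}
For sets of formulas $\Gamma$ and $\Delta$, $\Gamma \models \Delta$ means
that no structure and assignment make all members of $\Gamma$ designated and
all members of $\Delta$ undesignated.
\end{sdef}

The elementary properties of substitution are used freely.
In particular, the value of $A$ depends on $\alpha$ only at the free
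variables of $A$, and the value of $\sub{x}{t}A$ under $\alpha$ is that of
$A$ under $\alpha(x \to d)$, where $d$ is the value of $t$.

\section{The Proof System for \BD}
\label{PROOF-SYSTEM}

In this section, the proof system of~\cite{Mid} is written in uniform
notation.
Its rules are not changed.

\subsection{Signed formulas}

\begin{sdef}
A \emph{signed formula} is an expression $+A$ or $-A$, where $A$ is a
formula.
These two are each other's \emph{opposite}.
In a structure under an assignment, $+A$ \emph{holds} iff the value of $A$
is designated, and $-A$ \emph{holds} iff it is not.
A set of signed formulas is \emph{satisfiable} iff there are a structure and
an assignment for which all its members hold.
\end{sdef}
Thus $\Gamma \models \Delta$ iff the set ${+\Gamma},{-\Delta}$ is not
satisfiable.
Note that $-A$ and $+\neg A$ have different meanings.

\begin{sdef}
The signed formulas in the first column of Table~\ref{table-components} are
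\emph{conjunctive}, and have the \emph{components} listed next to them.
The opposite of a conjunctive signed formula $\varphi$ is
\emph{disjunctive}, and its components are the opposites of those of
$\varphi$.

The signed formulas in the last four rows and their opposites are of
\emph{quantifier type}.
Their components are the signed formulas $\sub{x}{t}\beta$ for all terms
$t$, where $\beta$ is $\pm A$ or $\pm\neg A$; we call $x$ the
\emph{variable} and $\beta$ the \emph{body}.
Those in the other rows and their opposites are of \emph{connective type}.
\end{sdef}

\begin{table}[t]
\caption{Components, and the names in~\cite{Mid} of the corresponding rules}
\label{table-components}
\centering
\renewcommand{\arraystretch}{1.15}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{llll}
\hline
conjunctive $\varphi$ & components & rule for $\varphi$ &
rule for its opposite \\
\hline
$-\False$ & none & none & $\False$-L \\
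$+\neg\False$ & none & none & $\neg\False$-R \\
$+\neg\neg A$ & $+A$ & $\neg\neg$-L & $\neg\neg$-R \\
$+(A \land B)$ & $+A$,\ \ $+B$ & $\land$-L & $\land$-R \\
$-(A \lor B)$ & $-A$,\ \ $-B$ & $\lor$-R & $\lor$-L \\
$-(A \supset B)$ & $+A$,\ \ $-B$ & $\supset$-R & $\supset$-L \\
$-\neg(A \land B)$ & $-\neg A$,\ \ $-\neg B$ &
  $\neg{\land}$-R & $\neg{\land}$-L \\
$+\neg(A \lor B)$ & $+\neg A$,\ \ $+\neg B$ &
  $\neg{\lor}$-L & $\neg{\lor}$-R \\
$+\neg(A \supset B)$ & $+A$,\ \ $+\neg B$ &
  $\neg{\supset}$-L & $\neg{\supset}$-R \\
\hline
$+\forall x\,A$ & all $+\sub{x}{t}A$ & $\forall$-L & $\forall$-R \\
$-\exists x\,A$ & all $-\sub{x}{t}A$ & $\exists$-R & $\exists$-L \\
$-\neg\forall x\,A$ & all $-\neg\sub{x}{t}A$ &
  $\neg\forall$-R & $\neg\forall$-L \\
$+\neg\exists x\,A$ & all $+\neg\sub{x}{t}A$ &
  $\neg\exists$-L & $\neg\exists$-R \\
\hline
\end{tabular}
\end{table}

Every signed formula is a signed literal, conjunctive, or disjunctive.
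A component of $\varphi$ has fewer occurrences of logical symbols than
$\varphi$.
The next lemma contains all that has to be computed with truth values.

\begin{lemma}
\label{lemma-components}
Let $\varphi$ be conjunctive (disjunctive), and fix a structure and an
assignment $\alpha$.
If $\varphi$ is of connective type, then it holds iff every (some) component
holds.
If $\varphi$ is of quantifier type, with variable $x$ and body $\beta$, then
it holds iff $\beta$ holds under $\alpha(x \to d)$ for every (some)
$d \in U$.
\end{lemma}
\begin{proof}
By taking opposites, it suffices to treat conjunctive $\varphi$.
The first two rows always hold.
The designated values are those $\geq \vb$ and the undesignated values are
those $\leq \vn$.
So an infimum is designated iff all its arguments are, and a supremum is
undesignated iff all its arguments are.
This gives the rows for $\land$, $\lor$, $\forall$, and $\exists$.
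It also gives the rows for their negations, because $\neg$ is an
order-reversing involution and hence exchanges infima and suprema.
The rows for $\neg\neg$, $\supset$, and $\neg{\supset}$ are immediate from
the definitions of $\neg$ and $\supset$.
\qed
\end{proof}

\subsection{Sequents and rules of inference}

A \emph{sequent} $\Gamma \Rightarrow \Delta$ consists of two finite
\emph{sets} of formulas.
It is identified with the finite set ${+\Gamma},{-\Delta}$ of signed
formulas.
The letter $G$ ranges over sequents.

\begin{sdef}
The proof system consists of the following rules:
\[
\renewcommand{\arraystretch}{2.6}
\begin{array}{r@{\;\;}l@{\qquad}r@{\;\;}l}
\text{Id} & \dfrac{}{G,{+A},{-A}} &
\text{Cut} & \dfrac{G,{-A} \qquad G',{+A}}{G,G'} \\
\text{C} & \dfrac{G,\psi_1,\ldots,\psi_k}{G,\varphi} &
\text{D} & \dfrac{G,\psi_1 \quad \cdots \quad G,\psi_k}{G,\varphi} \\
\text{CQ} & \dfrac{G,\sub{x}{t}\beta}{G,\varphi} &
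\text{DQ} & \dfrac{G,\sub{x}{y}\beta}{G,\varphi} \\
\text{Refl} & \dfrac{G,{+(t = t)}}{G} &
\text{Repl} & \dfrac{G,{+\sub{x}{s}A}}{G,{+(s = t)},{+\sub{x}{t}A}}
\end{array}
\]
Here $\varphi$ is conjunctive in C and CQ, and disjunctive in D and DQ.
In C and D, it is of connective type with components
$\psi_1,\ldots,\psi_k$, where $k \geq 1$ in C and $k \geq 0$ in D.
In CQ and DQ, it is of quantifier type with variable $x$ and body $\beta$.
In DQ, the variable $y$ must not be free in $G$ or $\beta$.
\end{sdef}
Written out, C, D, CQ, and DQ are the 24 rules named in
Table~\ref{table-components}.
With the other four rules, they make up the system of~\cite[Table~2]{Mid}.

\begin{sdef}
$\Gamma \vdash \Delta$ means that $\Gamma' \Rightarrow \Delta'$ has a proof
for some finite $\Gamma' \subseteq \Gamma$ and $\Delta' \subseteq \Delta$.
$\Gamma \cfder \Delta$ means that some such sequent has a \emph{cut-free}
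proof, i.e.\ a proof in which Cut is not used.
\end{sdef}

\begin{theorem}
\label{theorem-main}
For all sets of formulas $\Gamma$ and $\Delta$, the statements
$\Gamma \vdash \Delta$,\, $\Gamma \models \Delta$, and
$\Gamma \cfder \Delta$ are equivalent.
\end{theorem}
\begin{proof}
Trivially, $\Gamma \cfder \Delta$ implies $\Gamma \vdash \Delta$.
The other two implications needed are Theorems~\ref{theorem-sound}
and~\ref{theorem-complete} below.
\qed
\end{proof}

\section{Proof of Soundness and Completeness}
\label{PROOF}

Soundness is proved first.
Completeness is then obtained from three lemmas.

\subsection{Soundness}

\begin{theorem}
\label{theorem-sound}
If $\Gamma \vdash \Delta$, then $\Gamma \models \Delta$.
\end{theorem}
\begin{proof}
It suffices to show that, if the conclusion of a rule is satisfiable, then
so is some premise.
By induction on proofs, no provable sequent is then satisfiable.
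The conclusion of Id is not satisfiable.
For Cut, one of $+A$ and $-A$ holds.
For C, D, and CQ, apply Lemma~\ref{lemma-components}.
For Refl and Repl, use that $+(s = t)$ holds iff $s$ and $t$ have the same
value.
For DQ, if $G,\varphi$ holds under $\alpha$, then $\beta$ holds under some
$\alpha(x \to d)$.
As $y$ is not free in $G$ or $\beta$, the premise holds under
$\alpha(y \to d)$.
\qed
\end{proof}

\subsection{Open sets}

Let $\Var^+$ be $\Var$ together with a countably infinite set of \emph{new}
variables.
From here on, terms, formulas, and assignments are taken over $\Var^+$.
However, \emph{sequents and proofs remain in the original language}.

For a function $\sigma : \Var^+ \to \Var$, not necessarily injective, let
$e\sigma$ be the result of simultaneously replacing each free variable $v$
of the term or signed formula $e$ by $\sigma(v)$, avoiding capture.
Write $\varphi \approx \varphi'$ if $\varphi$ and $\varphi'$ differ at most
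in the names of bound variables.

\begin{sdef}
\label{def-open}
A sequent $G$ is an \emph{instance} of a finite set $K$ of signed formulas,
\emph{via} $\sigma : \Var^+ \to \Var$, iff for each $\varphi \in K$ there is
a $\varphi' \in G$ with $\varphi' \approx \varphi\sigma$.
A set $S$ of signed formulas is \emph{open} iff every finite subset of $S$
has an instance, via some $\sigma$, that has no cut-free proof.
\end{sdef}
An instance of $K$ is also an instance of each subset of $K$.
Subsets of open sets are open, and so is the union of an increasing sequence
of open sets.

The following definition describes the rules other than Cut when read from
conclusion to premises.

\begin{sdef}
\label{def-demands}
A set $S$ of signed formulas \emph{demands} the following finite sets, where
$L$ ranges over literals:
\begin{enumerate}
\item[(a)]
$\emptyset$, if ${+L},{-L} \in S$;
\item[(b)]
$\{\psi\}$, if $\psi$ is a component of a conjunctive $\varphi \in S$;
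\item[(c)]
the set of components of $\varphi$, if $\varphi \in S$ is disjunctive of
connective type;
\item[(d)]
$\{\sub{x}{y}\beta\}$, if $\varphi \in S$ is disjunctive of quantifier type,
with variable $x$ and body $\beta$, and the variable $y$ is not free in $S$;
\item[(e)]
$\{+(t = t)\}$, for every term $t$;
\item[(f)]
$\{+\sub{x}{s}L\}$, if ${+(s = t)},{+\sub{x}{t}L} \in S$.
\end{enumerate}
\end{sdef}

\begin{lemma}
\label{lemma-step}
If $S$ is open and demands $\Psi$, then $S,\psi$ is open for some
$\psi \in \Psi$.
\end{lemma}
\begin{proof}
Suppose not.
As $\Psi$ is finite, there is a finite $K \subseteq S$ such that, for each
$\psi \in \Psi$, all instances of $K,\psi$ have cut-free proofs.
Enlarging $K$ preserves this, so let $K$ contain the members of $S$ named in
the relevant clause of Definition~\ref{def-demands}.
As $S$ is open, $K$ has an instance $G$, via some $\sigma$, that has no
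cut-free proof.

We obtain a contradiction by showing that $G$ is the conclusion of a rule
other than Cut, each premise of which is an instance of $K,\psi$ for some
$\psi \in \Psi$.
The context of the rule is always $G$ itself.
This is possible because sequents are sets and the principal formulas are
already in $G$.

Choose a $z \in \Var$ that does not occur in $G$.
In cases (b)--(d), take $\varphi' \in G$ with
$\varphi' \approx \varphi\sigma$.
Then $\varphi'$ has the same sign and form as $\varphi$.
For connective type, its components are, up to $\approx$, the $\psi\sigma$
with $\psi$ a component of $\varphi$.
For quantifier type, let $x,\beta$ and $x',\beta'$ be the variable and body
of $\varphi$ and $\varphi'$.
Then $\varphi' \approx \varphi\sigma$ gives
\begin{equation}
\label{eq-subst}
\sub{x'}{t\sigma}\beta' \approx (\sub{x}{t}\beta)\sigma
\quad \text{for every term } t.
\end{equation}
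In all cases but (d), the premises below are instances via $\sigma$.
\begin{enumerate}
\item[(a)]
Use Id, which has no premises.
\item[(b)]
Use C on $\varphi'$, or, if $\psi$ is $\sub{x}{t}\beta$, use CQ on
$\varphi'$ with the term $t\sigma$.
\item[(c)]
Use D on $\varphi'$.
\item[(d)]
Use DQ on $\varphi'$ with the variable $z$.
Since $y$ is not free in $K$, replacing $\sigma$ by
$\tau = \sigma(y \to z)$ does not affect the members of $K$.
By~(\ref{eq-subst}) for $\tau$ and the term $y$, the premise
$G,\sub{x'}{z}\beta'$ is an instance of $K,\sub{x}{y}\beta$ via $\tau$.
\item[(e)]
Use Refl with the term $t\sigma$.
\item[(f)]
Let $L' = L\tau$, where $\tau = \sigma(x \to z)$.
By the choice of $z$, $(\sub{x}{u}L)\sigma$ is $\sub{z}{u\sigma}L'$ for
every term $u$.
Use Repl with the formula $L'$, the variable $z$, and the equation
$s\sigma = t\sigma$.
\qed
\end{enumerate}
\end{proof}

\subsection{Saturated sets and their models}

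\begin{sdef}
A set $H$ of signed formulas is \emph{saturated} iff it contains a member of
every set that it demands, and a component of each of its disjunctive
members of quantifier type.
\end{sdef}

\begin{lemma}
\label{lemma-extension}
Every open set $S$ without new variables is included in a saturated set.
\end{lemma}
\begin{proof}
Let $\varphi_0,\varphi_1,\ldots$ list all signed formulas, and put
$H_0 = S$.
If $H_n,\varphi_n$ is not open, let $H_{n+1} = H_n$.
Otherwise, form $H_{n+1}$ by adding $\varphi_n$ to $H_n$ and, if
$\varphi_n$ is disjunctive of quantifier type, also its component
$\sub{x}{y}\beta$ for a new variable $y$ that does not occur in
$H_n,\varphi_n$.
Such a $y$ exists because $H_n \setminus S$ is finite.
By case~(d) of Lemma~\ref{lemma-step}, every $H_n$ is open.
Hence so is $H = \bigcup_n H_n$.

If $H,\varphi_n$ is open, then so is its subset $H_n,\varphi_n$, and the
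additions were made at stage $n$.
This applies to each member of $H$, which provides the required components.
By Lemma~\ref{lemma-step}, it also applies to some member of each set that
$H$ demands.
So $H$ is saturated.
\qed
\end{proof}

\begin{lemma}
\label{lemma-model}
Every saturated set $H$ is satisfiable.
\end{lemma}
\begin{proof}
Let $E$ be the set of literals $L$ with $+L \in H$, and write $s \sim t$ iff
the equation $s = t$ is in $E$.
By~(e), $\sim$ is reflexive.
By~(f), if $s \sim t$, then replacing one occurrence of $t$ by $s$ in a
member of $E$ yields a member of $E$.
Applied to the equations
\[
t = t, \qquad t = u, \qquad f(\ldots,t,\ldots) = f(\ldots,t,\ldots),
\]
this shows in turn that $\sim$ is symmetric, transitive, and respected by
the function symbols.
It also shows that membership of $P(t_1,\ldots,t_n)$ and of
$\neg P(t_1,\ldots,t_n)$ in $E$ depends only on the $\sim$-classes
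$[t_1],\ldots,[t_n]$.

Take the classes of terms as the domain.
Let $f$ map $([t_1],\ldots,[t_n])$ to $[f(t_1,\ldots,t_n)]$.
Let $P$ map $([t_1],\ldots,[t_n])$ to $\vt$, $\vf$, $\vb$, or $\vn$
according as $E$ contains only the first, only the second, both, or neither
of $P(t_1,\ldots,t_n)$ and $\neg P(t_1,\ldots,t_n)$.
This is a structure, since the value of $=$ at $([s],[t])$ is designated iff
$s \sim t$.
Under the assignment $v \mapsto [v]$, each term $t$ has the value $[t]$, and
a literal has a designated value iff it is in $E$.

Every $\varphi \in H$ now holds, by induction on the number of occurrences
of logical symbols.
If $\varphi$ is $+L$ for a literal $L$, then $L \in E$.
If $\varphi$ is $-L$, then $L \notin E$ by~(a), because a saturated set
cannot demand $\emptyset$.
If $\varphi$ is conjunctive (disjunctive), then every (some) component of
$\varphi$ is in $H$ by saturation, and holds by the induction hypothesis.
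As every element of the domain is the value of a term, $\varphi$ holds by
Lemma~\ref{lemma-components}.
\qed
\end{proof}

\subsection{Completeness}

\begin{theorem}
\label{theorem-complete}
Let $\Gamma$ and $\Delta$ be sets of formulas of the original language.
If $\Gamma \models \Delta$, then $\Gamma \cfder \Delta$.
\end{theorem}
\begin{proof}
Suppose that $\Gamma \cfder \Delta$ fails.
Then each finite subset of ${+\Gamma},{-\Delta}$ is an instance of itself
that has no cut-free proof.
So ${+\Gamma},{-\Delta}$ is open.
By Lemmas~\ref{lemma-extension} and~\ref{lemma-model}, it is satisfiable,
which means that $\Gamma \models \Delta$ fails.
\qed
\end{proof}

The same lemmas give cut elimination with the end sequent unchanged.

\begin{corollary}
Every provable sequent has a cut-free proof.
\end{corollary}
\begin{proof}
A sequent is an instance of each of its subsets.
So a sequent without a cut-free proof is open, hence satisfiable, and hence
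unprovable by Theorem~\ref{theorem-sound}.
\qed
\end{proof}

\section{Concluding Remarks}
\label{CONCLUSIONS}

The proof system for \BD\ has been shown to be sound and complete, with and
without Cut.
In the completeness proof, the rules are used only in
Lemma~\ref{lemma-step}, and there is no induction on proofs.
The main differences from the earlier methods are the following.
\begin{itemize}
\item
The construction in~\cite[Appendix~A]{Mid} puts every formula on one of two
sides, derives six regularity conditions, and proves two equivalences for
each form of formula.
Written out in full, it also requires weakening and the removal of the
witness constants from proofs.
Here, formulas may stay undecided, the model is verified by one implication,
and Definition~\ref{def-open} replaces both proof transformations.
\item
That construction puts $A$ on the right whenever
$\Gamma_n,A \cfder \Delta_n$.
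That this preserves cut-free underivability is an instance of the
admissibility of Cut, for which no separate argument is given there.
The step is harmless when Cut is allowed, but needs justification for the
cut-free statement.
No such step occurs here.
\item
Sch\"utte's method, used in~\cite{KZ} for a language without function
symbols, also yields completeness and cut elimination together.
It requires a search tree, a schedule that serves every formula and term,
and an infinite branch (see~\cite{Cuc} for a recent account of fair search
in classical logic).
Here, each signed formula is visited once, in any order.
\item
The embedding method of~\cite{Kam} leaves the construction of a model to the
completeness theorem of the target logic.
Here, neither the completeness nor the compactness of another logic is
used.
\item
Fitting's method~\cite{Fit}, formalized in~\cite{Ber} and generalized
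in~\cite{FS}, first checks that the calculus gives a consistency property.
It then closes that property under subsets, under parameter substitutions,
and to finite character, and checks the conditions again after each step.
Lemma~\ref{lemma-step} takes the place of these four verifications, and
includes the rules for equality.
\end{itemize}

\end{document}
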